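# Exact rates for jump points of the derivative when design and noise are both dependent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately jumps of $f'$ can be estimated in the model $\eta_i=f(\xi_i)+\varepsilon_i$, when a stationary design on $[0,1]$ and an independent weakly stationary noise may both have long memory. The jumps are separated and of non-vanishing size, $f''$ is bounded between them, and the design density is bounded away from zero and infinity. Suppose that the pairwise dependence coefficients of the design are bounded in $\ell^p$, $1\le p<\infty$, and the noise autocovariances in $\ell^s$, $1\le s\le\infty$. Then the minimax rates in probability are $n^{-\theta}$ for the locations and $n^{-\theta/2}$ for the heights, where
$$\theta=\min\Big\{\frac25,\ \max\Big(\frac1p,\ \frac1{2p}+\frac1{2s}\Big)\Big\}.$$
The lower bound uses a frequency-modulated design and a Gaussian noise, whose laws may be revealed to the statistician. The upper bound requires knowledge only of $p$, $s$ and the constant defining the class.

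*Keywords:* Derivative; Jump; Minimax lower bound; Long memory; Stationary design

## 1. Introduction

A jump in the derivative of a regression function, or kink, marks a change of trend. When the covariate and the response are recorded over time, both the design and the noise are usually dependent. This paper asks how much accuracy the two kinds of dependence can cost together.

Luan and Xie (2001) gave consistent wavelet estimators of the number, locations and heights of kinks. They assumed a geometrically strongly mixing design with bounded conditional densities, and an independent noise with summable autocovariances. Their bound on the location error is at best $n^{-1/18}$. In Gaussian white noise the optimal location rate at smoothness two is $n^{-2/5}$; see Goldenshluger et al. (2006, 2008) and Cheng and Raimondo (2008). Wishart (2011) proved a slower lower bound for fractional noise, which corresponds to a fixed design.

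Random designs behave differently. Yang (2001) showed that, for an i.i.d. design, dependence of the noise affects the minimax $L^2$ rate only through the difficulty of estimating the mean. Wishart and Kulik (2010) obtained upper bounds for kink location when one of the two sequences is a long-memory linear process and the other is i.i.d. Kulik and Lorek (2011) studied kernel estimators when both are linear processes. With covariance exponents $a$ and $b$, a term $n^{-(a+b)/2}$ appears in their analysis. Such a term need not be intrinsic: in linear regression with long memory in both sequences, Robinson and Hidalgo (1997) restored the root-$n$ rate by weighting in the frequency domain.

We show that if only the decay of the dependence is prescribed, a loss is unavoidable, and we find its exact order. Under assumptions (B1)–(B3) below, with $a=1/p$ and $b=1/s$, the independent-data rates survive if and only if
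$$a\ge 2/5\quad\text{or}\quad a+b\ge 4/5 .$$
Otherwise the location rate is $n^{-(a+b)/2}$ for $a\le b$, and $n^{-a}$ for $a>b$. To our knowledge the minimax rates in these last two ranges are new. The exponent $2/5$ itself is classical.

The construction borrows Salem's (1951) idea that a thin random set can carry a measure with small Fourier coefficients. The estimator applies the loss of Huber (1964) to Fourier coefficients. Robust regression in the frequency domain was used by Schur and Peters (2024) against spectrally sparse confounders, and Huber regression with noise independent of the design was analysed by d'Orsi et al. (2021).

Section 2 gives the assumptions, Section 3 the theorems, and Section 4 some special cases and limitations. The proofs are in the appendix.

## 2. Preliminaries

We observe $(\xi_i,\eta_i)$, $1\le i\le n$, where
$$\eta_i=f(\xi_i)+\varepsilon_i . \tag{2.1}$$
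Fix $M\ge4$, $1\le p<\infty$ and $1\le s\le\infty$. The symbol $\|\cdot\|_p$ denotes the $\ell^p$ norm of a sequence or the $L^p[0,1]$ norm of a function.

**(B1)** The function $f$ is continuous on $[0,1]$. There are points $0=t_0<t_1<\dots<t_{q+1}=1$, at least $1/M$ apart, between which $f$ is twice differentiable with $|f''|\le M$. The heights $h_l=f'(t_l+)-f'(t_l-)$ satisfy $1/M\le|h_l|\le M$ for $1\le l\le q$.

**(B2)** The design $\{\xi_i\}$ is strictly stationary with values in $[0,1]$, and its density satisfies $1/M\le g\le M$. There are nonnegative sequences with $\|\delta\|_p\le M$ and $\|\rho\|_1\le M$ such that, for all bounded Borel $u$ and all $l\ge1$,
$$|\mathrm{Cov}(u(\xi_0),u(\xi_l))|\le\delta_l\,(E|u(\xi_0)|)^2+\rho_l\,Eu(\xi_0)^2 . \tag{2.2}$$

**(B3)** The noise $\{\varepsilon_i\}$ is independent of the design, centred and weakly stationary. Its autocovariances $\gamma=(\gamma_l)_{l\ge0}$ satisfy $\|\gamma\|_s\le M$.

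For $s=\infty$, the last inequality bounds only the variance.

For a stationary sequence $X$, let $\psi_l(X)$ be the least number such that the law of $(X_0,X_l)$ has a density within $\psi_l(X)$ of $1$ with respect to the product of its marginals. If $g_l(y|x)$ is the conditional density of $\xi_l$ given $\xi_0=x$, then
$$\psi_l(\xi)=\operatorname*{ess\,sup}_{x,y}|g_l(y|x)/g(y)-1| .$$
Coefficients of this kind were used by Castellana and Leadbetter (1986). They do not increase when the same Markov kernel is applied independently to each $X_i$.

Inequality (2.2) holds with $\delta_l=\psi_l(\xi)$ and $\rho_l=0$, and our lower bounds use only this case. The term $\rho_l$ lets the upper bound also cover the mixing designs of Luan and Xie (see Section 4).

Throughout,
$$a=\frac1p,\qquad b=\frac1s,\qquad \theta=\min\Big\{\frac25,\max\Big(a,\frac{a+b}2\Big)\Big\},\qquad r_n=n^{-\theta}. \tag{2.3}$$

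## 3. Main results

Let $\mathcal F_1$ be the class of functions satisfying (B1) with $q=1$. The infima below are over all estimators, including those that depend on the laws of the design and the noise.

**Theorem 3.1.** *There is $c=c(p,s)>0$ with the following property. For every large $n$ there are a design satisfying* (B2) *and a Gaussian noise satisfying* (B3) *for which*
$$\inf_{\hat t}\sup_{f\in\mathcal F_1}P(|\hat t-t_1|\ge cr_n)\ge\frac13,\qquad \inf_{\hat h}\sup_{f\in\mathcal F_1}P(|\hat h-h_1|\ge cr_n^{1/2})\ge\frac13 . \tag{3.1}$$
*The design satisfies*
$$\|\psi(\xi)\|_p\le1,\qquad \tfrac12\le g\le2,\qquad \tfrac12\le g_l(y|x)\le2\quad(l\ge1). \tag{3.2}$$
*It is geometrically strongly mixing and the noise autocovariances are summable, in both cases with constants that may depend on $n$.*

At an arbitrarily small cost in rate, one pair of processes serves for infinitely many sample sizes.

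**Theorem 3.2.** *Let $\tau>0$ and let $c_n>0$ tend to zero. There are a design satisfying* (B2) *and* (3.2)*, and a Gaussian noise satisfying* (B3)*, neither depending on $n$, such that* (3.1) *holds with $c_n$ in place of $c$ for infinitely many $n$. In addition, $\psi_l(\xi)\le l^{\tau-a}$ and $|\gamma_l|\le l^{\tau-b}$ for all $l\ge1$.*

We now construct estimators that attain these rates. For $x,y\in\mathbb R^n$ put
$$\langle x,y\rangle=\frac1n\sum_{j=1}^nx_jy_j,\qquad |x|_n^2=\langle x,x\rangle,\qquad \hat x(k)=\frac1n\sum_{j=1}^nx_je^{-2\pi\mathrm ijk/n}\quad(0\le k<n),$$
so that $\sum_k|\hat x(k)|^2=|x|_n^2$. In these expressions a function $u$ stands for the vector $(u(\xi_i))_{i\le n}$.

Divide $[0,1]$ into $D=\lceil r_n^{-1/2}\rceil$ consecutive cells $I_j$ of length $w=1/D$. Let $S$ be the space of functions that are linear on each cell, with no continuity required. Let $\Phi_j$ consist of the Legendre polynomials of degrees $0$ and $1$ on $I_j$, normalised in $L^2$ and extended by zero. Call $I_j$ *good* if the eigenvalues of $G_j=(\langle\varphi,\varphi'\rangle)_{\varphi,\varphi'\in\Phi_j}$ lie in $[1/(2M),2M]$.

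Fix $A\ge1$ and distinguish two cases.

- *Case I:* $a\le b$ or $a+b\ge4/5$. Put $\lambda=\infty$.
- *Case II:* $a>b$ and $a+b<4/5$. Put $\lambda=Ar_n$.

Let $H(z)=|z|^2/2$ for $|z|\le\lambda$, and $H(z)=\lambda|z|-\lambda^2/2$ otherwise. Define
$$\mathcal H(x)=\sum_kH(\hat x(k)),\qquad \tilde f\in\operatorname*{argmin}_{u\in S}\mathcal H(\eta-u), \tag{3.3}$$
taking the minimiser of least $L^2$ norm. In Case I this is least squares. Let $L_j$ be the linear function on $\mathbb R$ that agrees with $\tilde f$ on $I_j$.

Flag an index $j$, $1<j<D$, if $I_{j-1}$ and $I_{j+1}$ are good and $|L_{j+1}'-L_{j-1}'|>1/(2M)$. Let $\hat q$ be the number of maximal runs of consecutive flagged indices. If the $l$th run goes from $j$ to $j'$, let $\hat h_l$ be the slope and $\hat t_l$ the zero of $L_{j'+1}-L_{j-1}$. If this slope vanishes, put $\hat t_l=0$.

**Theorem 3.3.** *There is $C=C(p,s,M)$ such that, for every $A\ge C$,*
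$$\liminf_{n\to\infty}\ \inf P\Big(\hat q=q,\ \max_l|\hat t_l-t_l|\le CAr_n,\ \max_l|\hat h_l-h_l|\le CAr_n^{1/2}\Big)\ge1-\frac CA ,$$
*where the infimum is over all models satisfying* (B1)–(B3).

## 4. Special cases

Theorems 3.1 and 3.3 give the following minimax rates, with no logarithmic factors.

| Range | Locations | Heights |
|---|---|---|
| $a\ge2/5$ or $a+b\ge4/5$ | $n^{-2/5}$ | $n^{-1/5}$ |
| $a\le b$ and $a+b<4/5$ | $n^{-(a+b)/2}$ | $n^{-(a+b)/4}$ |
| $b<a<2/5$ | $n^{-a}$ | $n^{-a/2}$ |

*Arbitrary stationary noise.* For $s=\infty$, the independent-data rates hold uniformly over (B1)–(B3) exactly when $p\le5/2$.

*Power laws.* Replace the norm conditions by $\psi_l(\xi)\le Ml^{-a}$, $\gamma_0\le M$ and $|\gamma_l|\le Ml^{-b}$, where $0<a\le1$ and $0\le b\le1$. The table remains valid up to factors $n^{o(1)}$. For the upper bound, apply Theorem 3.3 with slightly smaller exponents (keeping $b=0$ if it is zero) and a larger $M$. For the lower bound, apply Theorem 3.1 with $a+\tau$ and $b+\tau$; its processes obey the pointwise bounds of Lemma A.1. In the first row the lower bound comes from i.i.d. data.

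*The setting of Luan and Xie.* For their designs, the operator on $[0,1]$ with kernel $g(x)(g_l(y|x)-g(y))$ has norm $O(1)$ from $L^1$ to $L^\infty$. From $L^\infty$ to $L^1$ its norm is $O(\alpha_l)$, where $\alpha_l$ is the strong mixing coefficient. By the Riesz–Thorin theorem, (2.2) holds for $u$ supported in $[0,1]$, with $\delta_l=0$ and $\rho_l=O(\alpha_l^{1/2})$.

The proof of Theorem 3.3 in Case I uses (2.2) only for such $u$, so it permits design points outside $[0,1]$. Taking $p=s=1$ and $M$ large enough for the model at hand gives errors $O_P(n^{-2/5})$ and $O_P(n^{-1/5})$ under their assumptions.

*Limitations.* In Case II our proof needs the whole design to lie in $[0,1]$, and the tuning constant $A$ depends on the desired confidence. We do not treat adaptation to $p,s,M$, or heights that tend to zero.

## Appendix

Lemmas A.1 and A.2 prepare the lower bounds, and Lemmas A.3–A.5 the upper bound. The letter $C$ denotes constants that do not depend on $n$, on $A$, or on the model within the class. We write $\preceq$ for the positive semidefinite order, and $\mu$ for the arcsine law, with density $1/(\pi\sqrt{1-y^2})$ on $(-1,1)$.

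The idea of the first lemma is as follows. A signal oscillates at one of $K\asymp n^{2a}$ frequencies, and the noise spreads variance $\sigma^2$ over all of them, hiding amplitudes below $\sigma/\sqrt K$. A random phase modulation gives the signal bivariate densities at the price of only a constant factor.

**Lemma A.1.** *Let $0<\epsilon\le1$ and $0<\tau<a$. There is $C_*=C_*(p,s,\epsilon,\tau)\ge1$ such that, for every $n$, there exist a strictly stationary, geometrically strongly mixing sequence $Y$ with marginal law $\mu$, and a summable autocovariance sequence $\gamma$, with the following properties.*

1. *$\|\psi(Y)\|_p\le\epsilon$ and $\|\gamma\|_s\le\epsilon$. For $l\ge1$, $\psi_l(Y)\le\epsilon l^{\tau-a}$ and $|\gamma_l|\le\epsilon l^{\tau-b}$.*
2. *Put $\mathbf Y=(Y_1,\dots,Y_n)^\top$ and $\Gamma=(\gamma_{|j-k|})_{j,k\le n}$. With probability at least $0.9$,*
$$\mathbf Y\mathbf Y^\top\preceq C_*\,n^{\max(2a,a+b)}\,\Gamma .$$

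**Proof.** *Choice of frequencies.* Fix $\nu\ge\max(2,p,1/\tau)$, with $\nu\ge s$ if $s<\infty$, and fix an integer $d>\nu$. For a constant $K_0\ge1$ to be chosen, put
$$K=\lceil K_0n^{2a}\rceil,\qquad \sigma^2=K_0^{-1}n^{a-\max(a,b)},\qquad \kappa=e^{-1/(20n)} .$$
In this proof $C$ does not depend on $K_0$. Given angles $\omega_1,\dots,\omega_K$ and $\beta_1,\dots,\beta_d$, define
$$\chi(l)=\frac1K\sum_{k=1}^Ke^{\mathrm il\omega_k},\qquad U_j=(\cos j\beta_k,\sin j\beta_k)_{k\le d}\in\mathbb R^{2d},$$
$$v_l=|U_l-U_0|^2,\qquad \Delta_l=\sum_{m\in\mathbb Z\setminus\{0\}}|\chi(ml)|\,e^{-m^2v_l/2}.$$

Take the angles independent and uniform on $[-\pi,\pi]$. Hoeffding's inequality gives $E|\chi(l)|^\nu\le CK^{-\nu/2}$ for $l\ne0$. Also $\sum_{m\ne0}e^{-m^2v/2}\le\sqrt{2\pi/v}$. Minkowski's inequality, applied conditionally on $\beta$, therefore gives
$$E\Delta_l^\nu\le CK^{-\nu/2}\,Ev_l^{-\nu/2}.$$
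For $l\ge1$, $v_l$ has the law of $\sum_k4\sin^2(\beta_k/2)\ge4|\beta|^2/\pi^2$. Since $d>\nu$, it follows that $Ev_l^{-\nu/2}\le C$. As $\sum_{l\ge1}\kappa^l\le20n$, we can fix the angles so that $v_l>0$ for all $l\ge1$ and
$$\sum_{l\ge1}\kappa^l\Delta_l^\nu\le CnK^{-\nu/2}.$$
Applying Hölder's inequality to this sum, and then bounding a single term by the sum, we get
$$\|(\kappa^l\Delta_l)_{l\ge1}\|_x\le Cn^{1/x}K^{-1/2}\quad(1\le x\le\nu),\qquad \kappa^l\Delta_l\le C\kappa^{l/2}n^\tau K^{-1/2}. \tag{A.1}$$

*The processes.* Let $\Theta$, $W$ and $V$ be independent, with $\Theta$ uniform on the circle, $W$ uniform on the list $\omega_1,\dots,\omega_K$, and $V$ standard Gaussian in $\mathbb R^{2d}$. Put
$$Z_j=\Theta+jW+V\cdot U_j\pmod{2\pi}.$$
This sequence is stationary, because $U_{j+1}$ is a fixed rotation of $U_j$. The variable $Z_0$ is uniform and independent of $Z_l-Z_0$, and
$$Ee^{\mathrm im(Z_l-Z_0)}=\chi(ml)e^{-m^2v_l/2}.$$
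Fourier inversion gives $\psi_l(Z)\le\Delta_l$.

Cut each bond $(j,j+1)$ of $\mathbb Z$ independently with probability $1-\kappa$. On each resulting block, let $Y$ follow an independent copy of $(\cos Z_j)$. Then $Y$ is stationary with marginal law $\mu$. Given that there is a cut between $0$ and $l$, the sequences $(Y_j)_{j\le0}$ and $(Y_j)_{j\ge l}$ are independent and keep their laws. Hence the $l$th strong mixing coefficient is at most $\kappa^l$, and $\psi_l(Y)\le\kappa^l\Delta_l$.

Define
$$\gamma_l=\sigma^2\kappa^{|l|}e^{-v_l/2}\operatorname{Re}\chi(l).$$
This is a product of positive semidefinite sequences, and it is summable. We have $\gamma_0=\sigma^2$ and $|\gamma_l|\le\sigma^2\kappa^l\Delta_l$ for $l\ge1$. By (A.1),
$$\|\psi(Y)\|_p\le CK_0^{-1/2},\qquad \|\gamma\|_s\le\sigma^2(1+Cn^{b-a})\le C/K_0 ,$$
where for $s=\infty$ we simply use $\|\gamma\|_\infty=\sigma^2$. Since $\kappa^{l/2}n^{-x}\le Cl^{-x}$ for $0\le x\le1$, (A.1) also gives
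$$\psi_l(Y)\le CK_0^{-1/2}l^{\tau-a},\qquad |\gamma_l|\le CK_0^{-1}l^{\tau-\max(a,b)}.$$
A large $K_0$ now yields property 1.

*Domination.* With probability at least $0.9$ there is no cut between $1$ and $n$, and the vector $V$ of that block satisfies $|V|^2\le40d$. On this event, for $x\in\mathbb R^n$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}
(x^\top\mathbf Y)^2&\le\Big|\sum_{m\ge0}\frac{\mathrm i^m}{m!}\,V^{\otimes m}\cdot\sum_jx_je^{\mathrm ijW}U_j^{\otimes m}\Big|^2\\
&\le e^{|V|^2}\sum_{m\ge0}\frac1{m!}\Big|\sum_jx_je^{\mathrm ijW}U_j^{\otimes m}\Big|^2\\
&=e^{|V|^2+d}\sum_{j,k}x_jx_k\cos((j-k)W)\,e^{-v_{j-k}/2}.
\end{aligned}$$
The last step uses $U_j\cdot U_k=d-v_{j-k}/2$. The final quadratic form is nonnegative for each of the $K$ choices of $W$. Summing over these choices gives
$$\mathbf Y\mathbf Y^\top\preceq e^{41d}K\,\Gamma_0,\qquad \Gamma_0=\big(e^{-v_{j-k}/2}\operatorname{Re}\chi(j-k)\big)_{j,k\le n}.$$

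The sequence $(\kappa^{l}-\kappa^n)_+$, $l\ge0$, is convex and decreases to zero. By Pólya's criterion, the matrix $(\kappa^{|j-k|}-\kappa^n)_{j,k\le n}$ is positive semidefinite. Schur's product theorem then gives $\Gamma\succeq\sigma^2\kappa^n\Gamma_0$. Finally, $\kappa^n=e^{-1/20}$ and $K/\sigma^2\le2K_0^2n^{\max(2a,a+b)}$. This proves property 2. □

For $0<r\le1/16$, define the 1-Lipschitz function
$$F_r(x)=\begin{cases}-r\cos\big((x-\frac12)/\sqrt r\big),&x\le\frac12,\\ x-\frac12-r,&\frac12\le x\le\frac12+r,\\ r\sin\big((x-\frac12-r)/\sqrt r\big),&x\ge\frac12+r,\end{cases}$$
and put
$$f_0(x)=\big(x-\tfrac12-r-F_r(x)\big)1_{\{x\le1/2\}},\qquad f_1=f_0+F_r . \tag{A.2}$$
Both functions belong to $\mathcal F_1$. The kink of $f_0$ is at $1/2$ and has height $-1$. The kink of $f_1$ is at $1/2+r$ and has height $\sqrt r-1$.

**Lemma A.2.** *Let $I\subset[0,1]$ be an interval with $\zeta=5\pi\sqrt r/|I|<1$. There is a Markov kernel $Q_{r,I}$ from $[-1,1]$ to $I$ with the following property. If $Y\sim\mu$ and $X$ is drawn from $Q_{r,I}(Y,\cdot)$, then $F_r(X)=rY$ almost surely, and the density of $X$ on $I$ lies between $1/((1+\zeta)|I|)$ and $1/((1-\zeta)|I|)$.*

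**Proof.** Split $I$ into complete monotone half-periods of the two sinusoids, at most four incomplete ones, and at most one piece of the linear part. Under $F_r/r$, Lebesgue measure on a complete half-period has image $\pi\sqrt r\,\mu$. On each of the other pieces, its image is at most $\pi\sqrt r\,\mu$. Hence, for $X_0$ uniform on $I$, the variable $F_r(X_0)/r$ has a density $\varpi$ with respect to $\mu$, and $|\varpi-1|\le\zeta$.

Let $Q_{r,I}(y,\cdot)$ be the conditional law of $X_0$ given $F_r(X_0)=ry$. Then $F_r(X)=rY$ almost surely, and $X$ has density $1/(|I|\,\varpi(F_r(x)/r))$. □

In the next three lemmas we assume (B1)–(B3). Write $\bar\varepsilon=\langle\varepsilon,1\rangle$ and $e=\varepsilon-\bar\varepsilon$. For $\varphi\in\Phi=\bigcup_j\Phi_j$ we shall use
$$\|\varphi\|_1\le\sqrt w,\qquad\|\varphi\|_\infty\le\sqrt{3/w},\qquad w^2\le r_n\le4w^2,\qquad 1/n\le2wr_n^2 . \tag{A.3}$$

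**Lemma A.3.** *For every bounded $u$,*
$$\mathrm{Var}\langle u,1\rangle\le C\big(\|u\|_2^2/n+n^{-a}\|u\|_1^2\big), \tag{A.4}$$
$$E\langle u,e\rangle^2\le C\big(\|u\|_2^2/n+n^{-\min(1,a+b)}\|u\|_1^2\big). \tag{A.5}$$
*In Case II, let $x\in\mathbb R^n$ be nonrandom with $\hat x(0)=0$, and let $B\subset\{1,\dots,n-1\}$ be nonrandom. Then*
$$E\langle u,x\rangle^2\le C\Big(\|u\|_2^2\,|x|_n^2/n+r_n\|u\|_1^2\Big(\sum_k|\hat x(k)|^4\Big)^{1/2}\Big), \tag{A.6}$$
$$E\sum_{k\in B}|\hat u(k)|^2\le C\big(\|u\|_2^2\,|B|/n+r_n\|u\|_1^2\,|B|^{1/2}\big). \tag{A.7}$$

**Proof.** Put $u^\circ=u-Eu(\xi_0)$ and $c_l=\mathrm{Cov}(u(\xi_0),u(\xi_l))$. Then $c_0\le C\|u\|_2^2$, and $|c_l|\le C(\delta_l\|u\|_1^2+\rho_l\|u\|_2^2)$ for $l\ge1$. Hölder's inequality gives
$$\sum_{l<n}\delta_l\le Mn^{1-a},\qquad \sum_{l<n}\delta_l|\gamma_l|\le M^2n^{(1-a-b)_+},\qquad E\bar\varepsilon^2\le Cn^{-b}.$$
The first bound proves (A.4). For (A.5), write $\langle u,e\rangle=\langle u^\circ,\varepsilon\rangle-\bar\varepsilon\langle u^\circ,1\rangle$. By independence, the second moments of the two terms are at most $n^{-1}\sum_{|l|<n}|c_l\gamma_l|$ and $E\bar\varepsilon^2\cdot\mathrm{Var}\langle u,1\rangle$, which gives (A.5).

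In Case II we have $\theta=\min(a,2/5)$, so $\sum_{l<n}\delta_l^2\le M^2nr_n^2$. Thus, for any numbers $N_l$,
$$\Big|\frac1n\sum_{|l|<n}c_lN_l\Big|\le C\frac{\|u\|_2^2}n\max_l|N_l|+Cr_n\|u\|_1^2\Big(\frac1n\sum_{|l|<n}|N_l|^2\Big)^{1/2}. \tag{A.8}$$

The left side of (A.6) has this form with $N_l=n^{-1}\sum_{j\le n-|l|}x_jx_{j+|l|}$, and $|N_l|\le|x|_n^2$. We use the Marcinkiewicz–Zygmund sampling inequality (Zygmund, 1959, Ch. X, §7): for an algebraic polynomial $P$ of degree less than $n$,
$$\int_0^1|P(e^{2\pi\mathrm it})|^4\,dt\le\frac Cn\sum_{k=0}^{n-1}|P(e^{2\pi\mathrm ik/n})|^4 ,$$
with $C$ absolute. For $P(z)=\sum_jx_jz^{j-1}$, the integral equals $n^2\sum_lN_l^2$. Hence $n^{-1}\sum_lN_l^2\le C\sum_k|\hat x(k)|^4$, and (A.6) follows.

The left side of (A.7) has the form in (A.8) with $N_l=(1-|l|/n)\sum_{k\in B}e^{-2\pi\mathrm ikl/n}$. Here $|N_l|\le|B|$, and $\sum_l|N_l|^2\le2n|B|$ by Parseval's identity. □

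Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the vectors of functions in $S$. On a good cell $I_j$, $\Pi y$ is represented by a unique linear function, whose coefficients in the basis $\Phi_j$ are
$$G_j^{-1}\big(\langle\varphi,y\rangle\big)_{\varphi\in\Phi_j}. \tag{A.9}$$
Put $m_j=w$ if $I_j$ contains a kink, and $m_j=w^2$ otherwise. Let $u_f$ be $f$ minus its linear interpolant at the cell endpoints, and put $z=f-\Pi f=u_f-\Pi u_f$. By (B1),
$$|u_f|\le Cm_j\ \text{ on }I_j,\qquad \sum_jwm_j\le Cw^2,\qquad\sum_jwm_j^2\le Cw^3. \tag{A.10}$$

**Lemma A.4.** *Each cell fails to be good with probability at most $C(r_n^2+n^{-a})$. A good cell $I_j$ contains at most $2Mnw$ design points. On it, the coefficients of $\Pi u_f$ are at most $C\sqrt w\,m_j$ in absolute value, and $|z|\le Cm_j$.*

**Proof.** The eigenvalues of $EG_j$ lie in $[1/M,M]$. For $\varphi,\varphi'\in\Phi_j$ we have $\|\varphi\varphi'\|_1\le1$ and $\|\varphi\varphi'\|_2^2\le3/w$. The probability bound follows from (A.4), (A.3) and Chebyshev's inequality. One diagonal entry of $G_j$ is the number of points in $I_j$ divided by $nw$, which gives the second claim. The remaining claims follow from (A.3), (A.9) and (A.10). □

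Put $x=\tilde f-\Pi f-\bar\varepsilon$. Let $\Lambda_j=\sup_{I_j}|x|$ if $I_j$ is good, and $\Lambda_j=0$ otherwise.

**Lemma A.5.** *For $A\ge C$ there is an event $\Omega_n$ such that, uniformly over* (B1)–(B3)*,*
$$P(\Omega_n^c)\le C/A+o(1),\qquad \max_jE\big(\Lambda_j^21_{\Omega_n}\big)\le CAr_n^2 .$$

**Proof.** By (A.9), whenever $x=\Pi y$,
$$\Lambda_j^2\le Cw^{-1}\sum_{\varphi\in\Phi_j}\langle\varphi,y\rangle^2. \tag{A.11}$$
In Case I, $x=\Pi e$ and $n^{-\min(1,a+b)}\le r_n^2$. The claim follows from (A.5) and (A.3), with $\Omega_n$ the whole space.

Consider Case II. The function $\mathcal H$ is convex and differentiable. Its gradient with respect to $\langle\cdot,\cdot\rangle$ is the map $T$ that projects each Fourier coefficient onto the disc of radius $\lambda$. Put
$$B=\{k:|\hat e(k)|>\lambda/2\},$$
and let $P_B$ be the orthogonal projection onto these frequencies. Then $0\notin B$ and $E|B|\le4M/\lambda^2$. Moreover,
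$$\widehat{Te}(0)=0,\qquad |Te|_n\le|e|_n,\qquad \sum_k|\widehat{Te}(k)|^4\le\lambda^2|e|_n^2 .$$
Both $B$ and $Te$ depend only on the noise. Conditioning on the noise and using (A.6), (A.7) and (A.3), we obtain, for $\varphi\in\Phi$ and bounded $u$,
$$E\langle\varphi,Te\rangle^2\le CAwr_n^2,\qquad E|P_Bu|_n^2\le\frac CA\big(w\|u\|_2^2+\|u\|_1^2\big). \tag{A.12}$$
In particular, $E|P_B\varphi|_n^2\le Cw/A$.

Since $n^{-a}\le r_n$, Lemma A.4 shows that all cells are good with probability $1-O(Dr_n)=1-o(1)$. When they are,
$$|P_By|_n^2\le2M|y|_n^2\sum_{\varphi\in\Phi}|P_B\varphi|_n^2\quad(y\in S),\qquad |\Pi Te|_n^2\le2M\sum_{\varphi\in\Phi}\langle\varphi,Te\rangle^2,$$
$$|P_Bz|_n\le|P_Bu_f|_n+C\sum_j\sqrt w\,m_j\sum_{\varphi\in\Phi_j}|P_B\varphi|_n .$$
By (A.12), the two sums in the first line have expectations at most $C/A$ and $C\lambda^2/A$. By (A.10) and (A.12), the right side of the second line has expectation at most $Cw^2\le C\lambda/A$.

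Let $\Omega_n$ be the event that all cells are good and
$$|P_By|_n\le\tfrac12|y|_n\ \ (y\in S),\qquad |\Pi Te|_n\le\lambda/16,\qquad |P_Bz|_n\le\lambda/8 .$$
Markov's inequality gives $P(\Omega_n^c)\le C/A+o(1)$. On $\Omega_n$, Lemma A.4 and (A.10) also give
$$\max_k|\hat z(k)|\le\frac1n\sum_i|z(\xi_i)|\le Cw^2\le\lambda/4,$$
provided $A$ is large.

Work on $\Omega_n$. The vector $x$ minimises $J(y)=\mathcal H(e+z-y)$ over $y\in S$. For $y\in S$ with $|y|_n\le\lambda/4$, put
$$R(y)=(\mathrm{Id}-T)(e+z-y)-(\mathrm{Id}-T)e .$$
Outside $B$, the Fourier coefficients of both $e+z-y$ and $e$ have modulus at most $\lambda$. Hence $R(y)=P_BR(y)$. The map $\mathrm{Id}-T$ is 1-Lipschitz on each coefficient, so
$$|R(y)|_n\le|P_B(z-y)|_n\le\lambda/4 .$$

Since $\Pi z=0$, the gradient of $J$ on $S$ is $y-\Pi Te+\Pi R(y)$. On the sphere $|y|_n=\lambda/4$, its inner product with $y$ is at least
$$|y|_n^2-|\Pi Te|_n|y|_n-|R(y)|_n|P_By|_n\ge|y|_n\Big(\frac\lambda4-\frac\lambda{16}-\frac\lambda8\Big)>0 .$$
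By convexity, every minimiser lies inside this sphere. Therefore $x=\Pi(Te-R(x))$, and (A.11) gives
$$\Lambda_j^21_{\Omega_n}\le Cw^{-1}\sum_{\varphi\in\Phi_j}\big(\langle\varphi,Te\rangle^2+\lambda^2|P_B\varphi|_n^2\big).$$
By (A.12), the expectation of the right side is at most $CAr_n^2$. □

**Proof of Theorem 3.1.** We use Le Cam's two-point method (Tsybakov, 2009, Ch. 2). Suppose that two members of $\mathcal F_1$ have locations $r$ apart and heights $\sqrt r$ apart, and that their data laws are within $1/3$ in total variation. For any estimator, the two probabilities of a location error of at least $r/2$ sum to at least $2/3$. The same holds for a height error of at least $\sqrt r/2$. If $r\le r_n$, then (3.1) follows with $c=r/(2r_n)$.

Suppose first that $\theta<2/5$, so that $2\theta=\max(2a,a+b)$. Apply Lemma A.1 with $\epsilon=1/4$ and any $\tau\in(0,a)$, and put $r=r_n/(10\sqrt{C_*})$. Given $Y$, draw the $\xi_i$ independently from $Q_{r,[0,1]}(Y_i,\cdot)$. This design is stationary and geometrically strongly mixing. It satisfies $\psi_l(\xi)\le\psi_l(Y)\le1/4$, and $g=1+O(\sqrt r)$ uniformly. So (3.2) and (B2) hold for large $n$.

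Let the noise be Gaussian and independent of the design, with autocovariances $\gamma_l+1_{\{l=0\}}$. It satisfies (B3), and its covariance matrix is $\Sigma=\Gamma+\mathrm{Id}$.

Take $f_0,f_1$ from (A.2). Given the design, the two laws of the response are Gaussian with covariance $\Sigma$, and their means differ by $(F_r(\xi_i))_{i\le n}=r\mathbf Y$. Their total variation distance is at most the Mahalanobis distance $r(\mathbf Y^\top\Sigma^{-1}\mathbf Y)^{1/2}$. By Lemma A.1, with probability at least $0.9$ this is at most $r\sqrt{C_*}/r_n=0.1$. The unconditional distance is therefore at most $0.2$.

For $\theta=2/5$, the classical construction applies. Take an i.i.d. uniform design, i.i.d. $N(0,1)$ noise and $r=r_n/4$. Let $F=0$ on $[0,\frac12]$, let $F(x)=x-\frac12$ on $[\frac12,\frac12+r]$, and let
$$F(x)=r\Big(1-\frac{x-\frac12-r}{3\sqrt r}\Big)_+^3\qquad(x\ge\tfrac12+r).$$
The functions $f_0(x)=\min(x-\frac12,0)$ and $f_1=f_0+F$ lie in $\mathcal F_1$ and have the required separations. The Kullback–Leibler divergence between the data laws is $n\|F\|_2^2/2\le2nr^{5/2}=1/16$. By Pinsker's inequality, the total variation distance is less than $1/3$. □

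**Proof of Theorem 3.2.** If $\theta=2/5$, the i.i.d. processes just used suffice. Let $\theta<2/5$ and assume, as we may, that $\tau<a$. We place independent copies of the construction at successive spatial scales.

For $k\ge1$ put $\epsilon_k=2^{-k-3}$, and let $C_k$ be the corresponding constant of Lemma A.1. Put $n_0=1$. Choose increasing powers of two $n_k\ge100$ so that, with $r^{(k)}=r_{n_k}/(10\sqrt{C_k})$,
$$5\pi\sqrt{r^{(k)}}\,n_{k-1}\le\epsilon_k,\qquad c_{n_k}\le1/(20\sqrt{C_k}).$$
Let $Y^{(k)}$ and $\gamma^{(k)}$ be given by Lemma A.1 for $\epsilon_k$ and $n_k$, with the sequences $Y^{(k)}$ independent. Let $\mathcal P_k$ be the partition of $[0,1]$ into $n_k$ equal intervals.

Using fresh randomness for each $i$ and $k$, draw $\xi_i^{(k)}$ from $Q_{r^{(k)},I}(Y_i^{(k)},\cdot)$. Here $I=[0,1]$ for $k=1$, and otherwise $I$ is the interval of $\mathcal P_{k-1}$ containing $\xi_i^{(k-1)}$. The partitions are nested, so $\xi_i=\lim_k\xi_i^{(k)}$ exists and $|\xi_i-\xi_i^{(k)}|\le1/n_k$. The sequence $\{\xi_i\}$ is stationary.

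By Lemma A.2 and induction, the density of $\xi_i^{(k)}$ lies between $\prod_{j\le k}(1+\epsilon_j)^{-1}$ and $\prod_{j\le k}(1-\epsilon_j)^{-1}$. Since $\sum_j\epsilon_j=1/8$, the limit has a density $g$ with $7/8\le g\le8/7$.

Each $\xi_i$ is obtained from $(Y_i^{(k)})_{k\ge1}$ by the same Markov kernel. By independence of the $Y^{(k)}$,
$$\psi_l(\xi)\le\prod_k\big(1+\psi_l(Y^{(k)})\big)-1\le2\sum_k\psi_l(Y^{(k)}).$$
Thus $\|\psi(\xi)\|_p\le1/4$ and $\psi_l(\xi)\le l^{\tau-a}$, and (3.2) and (B2) follow.

Let the noise be Gaussian and independent of the design, with $\gamma_l=1_{\{l=0\}}+\sum_k\gamma_l^{(k)}$. Then $\|\gamma\|_s\le9/8$, and $|\gamma_l|\le l^{\tau-b}$ for $l\ge1$.

At sample size $n_k$, use (A.2) with $r=r^{(k)}$. Since $F_r$ is 1-Lipschitz,
$$|F_r(\xi_i)-rY_i^{(k)}|\le1/n_k .$$
The covariance matrix of the noise dominates both $\mathrm{Id}$ and the Toeplitz matrix of $\gamma^{(k)}$. With probability at least $0.9$, the Mahalanobis distance between the two conditional means is therefore at most $0.1+n_k^{-1/2}\le0.2$. The data laws are then within $0.3$ in total variation. As $c_{n_k}\le r^{(k)}/(2r_{n_k})$, the two-point argument completes the proof. □

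**Proof of Theorem 3.3.** Let $I_j$ be a good cell containing no kink. By Lemma A.4, $|L_j-\bar\varepsilon-f|\le Cw^2+\Lambda_j$ on $I_j$. Let $t$ be within $3w$ of $I_j$, with no kink in the interior of the convex hull of $I_j\cup\{t\}$. Comparing $L_j-\bar\varepsilon$ on $I_j$ with the tangent to $f$ at $t$ gives
$$|L_j(t)-\bar\varepsilon-f(t)|\le C(w^2+\Lambda_j),\qquad |L_j'-f'(t\pm)|\le C(w+\Lambda_j/w), \tag{A.13}$$
where the derivative is taken from the side of $I_j$.

Let $I_{j_l}$ be the cell containing $t_l$. Let $\mathcal J$ be the set of indices within distance $2$ of some $j_l$. It is nonrandom and has at most $5M$ elements. By Lemma A.4, all its cells are good with probability $1-o(1)$. By Lemma A.5,
$$P\big(\Omega_n,\ \max_j\Lambda_j>w^{5/4}\big)\le CADw^{3/2}=o(1),\qquad P\big(\Omega_n,\ \max_{j\in\mathcal J}\Lambda_j>Ar_n\big)\le C/A .$$
So, outside an event of probability at most $C/A+o(1)$, the cells indexed by $\mathcal J$ are good, $\max_j\Lambda_j\le w^{5/4}$ and $\max_{\mathcal J}\Lambda_j\le Ar_n$. Assume this, and let $n$ be large.

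If $|j-j_l|\ge2$ for all $l$ and both $I_{j\pm1}$ are good, then (A.13) at the midpoint of $I_j$ gives $|L'_{j+1}-L'_{j-1}|\le Cw^{1/4}$. So $j$ is not flagged. Each $j_l$ is flagged, by (A.13) at $t_l$ and the bound $|h_l|\ge1/M$. The kinks are at least $1/M$ apart, so there are exactly $q$ runs. The $l$th run contains $j_l$ and lies in $\{j_l-1,j_l,j_l+1\}$.

The two lines that define $\hat t_l$ and $\hat h_l$ therefore come from kink-free cells indexed by $\mathcal J$, on opposite sides of $t_l$. In their difference $L$, the term $\bar\varepsilon$ cancels, and (A.13) gives
$$|L(t_l)|\le CAr_n,\qquad |\hat h_l-h_l|\le CAr_n^{1/2}.$$
For large $n$ we have $|\hat h_l|\ge1/(2M)$, and hence $|\hat t_l-t_l|=|L(t_l)|/|\hat h_l|\le CAr_n$. All bounds are uniform over (B1)–(B3). □
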